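# Sharp sample sizes for the matrix conditions of the Dantzig selector in Cox's proportional hazards model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the compatibility factor, the weak cone invertibility factor and the restricted eigenvalue of the Hessian of Cox's log partial likelihood with those of the deterministic information matrix. The covariates are bounded, while the size of the regression parameter, the baseline hazard and the censoring law are unrestricted. For sparsity $S$, and up to logarithms, the Hessian inherits these factors when $n\gg S^{3/2}$. In the worst case it keeps a fraction of order $n/S^{3/2}$ when $S^{5/4}\ll n\ll S^{3/2}$, and a superpolynomially small fraction below $S^{5/4}$. In the middle range no estimator attains the rate given by the information bound. We also obtain $l_q$ bounds with absolute constants for the Dantzig selector.

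## 1 Introduction

In the proportional hazards model of Cox (1972) with a fixed number $p$ of covariates, the normalized negative Hessian $J_n$ of the log partial likelihood converges to a deterministic matrix $I$ (Andersen and Gill (1982)). This matrix is the semiparametric information (Begun *et al.* (1983)). When $p$ is large and the true parameter $\beta_0$ has $S$ non-zero components, one may use the LASSO, or the Dantzig selector of Candès and Tao (2007) as adapted by Antoniadis *et al.* (2010). Their errors are governed by three factors of $J_n$: the compatibility factor $\kappa$, the weak cone invertibility factor and the restricted eigenvalue.

Fujimori and Nishiyama (2016) impose their conditions on the factors of $I$ instead. They justify this by showing that $\|J_n-I\|_\infty=o_p(1)$, assuming that $S$ is fixed and that the risk-set averages converge uniformly to non-degenerate limits. Several quantitative results are available:

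- Huang *et al.* (2013, Theorem 4.1) bound the factors of $J_n$ from below through a matrix with truncated time and truncated relative risks, when $n\gg S^2\log p$.
- Fang *et al.* (2017) obtain an entrywise rate when a positive fraction of subjects remains at risk at the end of the study.
- Yu *et al.* (2018) remove that condition, using bounds on the risk-set means that are exponential in $\|\beta_0\|_1$.

These three papers allow time-dependent covariates, which we do not. For comparison, in linear regression with bounded covariates, $S$ observations suffice up to logarithms (Rudelson and Zhou (2013)).

We ask how many observations $J_n$ needs to inherit a matrix condition from $I$, when that condition and bounded covariates are the only assumptions. The answer is neither $S$ nor $S^2$. Suppose that $n\asymp S^a$, that $\log p=S^{o(1)}$, and that the covariate bound and $\kappa(I)$ are of order one. We prove the following.

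| Range of $a$ | $\kappa^2(J_n)/\kappa^2(I)$ in the worst case |
|---|---|
| $a>3/2$ | tends to $1$ |
| $5/4<a\le 3/2$ | is of order $n/S^{3/2}$ |
| $1<a<5/4$ | is at most $\exp(-S^{5/4-a})$ |

The losses occur in a model where $I$ is the identity matrix and $\|\beta_0\|_2$ is bounded. In that model, for $S^{5/4}\le n\ll S^{3/2}$, a unit linear functional of $\beta_0$ cannot be estimated at the rate $n^{-1/2}$ uniformly over baseline hazards.

The main step shows that the total squared error of the risk-set means grows only *linearly* with the range of the linear predictor. We write this error as a forward martingale plus a backward martingale plus a remainder bounded by a telescoping sum. The use of both directions of time is in the spirit of Lyons and Zheng (1988).

Section 2 describes the model and the estimator, and Section 3 the matrix conditions. Section 4 contains the positive results, and Section 5 proves that the exponents are sharp.

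We write $\|\cdot\|_q$ for the $l_q$-norm, $\|A\|_\infty$ for the largest absolute entry of a matrix, and $x^{\otimes2}=xx^\top$. The letters $C$ and $c$ denote positive absolute constants that may change between lines. We put
$$\ell=\log(ep),\qquad L_n=\ell\,\log^2(e+n/\ell).$$

## 2 Model set up and estimation procedure

### 2.1 Model set up

Given a covariate $Z\in\mathbb R^p$, the survival time $T$ has hazard $\alpha_0(t)r$, where $r=\exp(Z^\top\beta_0)$ and $A_0(t)=\int_0^t\alpha_0(s)\,ds$ is finite for finite $t$. The censoring time $\tilde T\in[0,\infty]$ is conditionally independent of $T$ given $Z$. An end of study, if there is one, is included in $\tilde T$. Put
$$X=\min(T,\tilde T),\qquad D=1_{\{T\le\tilde T,\ T<\infty\}},\qquad Y(t)=1_{\{X\ge t\}}.$$
The data are $n$ independent copies $(X_i,D_i,Z_i)$ of $(X,D,Z)$, whose law may depend on $n$. The support $T_0$ of $\beta_0$ has $S\ge1$ elements. We make one further assumption throughout.

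**Assumption 2.1.** $\|Z\|_\infty\le K$ almost surely.

Let $R=\operatorname{ess\,sup}Z^\top\beta_0-\operatorname{ess\,inf}Z^\top\beta_0$, so that $R\le 2K\|\beta_0\|_1$. Define
$$w_j(\beta,t)=\frac{Y_j(t)e^{Z_j^\top\beta}}{\sum_lY_l(t)e^{Z_l^\top\beta}},\qquad \bar Z(\beta,t)=\sum_jw_j(\beta,t)Z_j .$$
The gradient and the negative Hessian of the normalized log partial likelihood are
$$U_n(\beta)=\frac1n\sum_iD_i\{Z_i-\bar Z(\beta,X_i)\},\qquad J_n(\beta)=\frac1n\sum_iD_i\sum_jw_j(\beta,X_i)\{Z_j-\bar Z(\beta,X_i)\}^{\otimes2}.$$
We omit the argument $\beta$ when it equals $\beta_0$. With $\bar z(t)=E[Y(t)rZ]/E[Y(t)r]$ and $0/0=0$, the information matrix is
$$I=\int_0^\infty E\big[Y(t)r\{Z-\bar z(t)\}^{\otimes2}\big]\alpha_0(t)\,dt .$$
It is the matrix $I_n(\beta_0)$ of Fujimori and Nishiyama (2016). We shall use the residuals
$$\xi_i=D_i\{Z_i-\bar z(X_i)\},\qquad \zeta_i=D_i\{Z_i-\bar Z(X_i)\},$$
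whose components are bounded by $2K$.

Let $t_1<\dots<t_{\bar D}$ be the observed failure times, and let $i_k$ be the subject who fails at $t_k$. Almost surely no other subject has $X_j=t_k$. For $k>\bar D$, put $t_k=\infty$ and read every summand indexed by $k$ as zero. The covariate $Z_{i_k}$ has two classical descriptions.

**(F) Forward description** (Cox (1975)). Let $\mathcal G_{k-1}$ be generated by all the $(Z_j,\tilde T_j)$, by $t_1,\dots,t_k$ and by $i_1,\dots,i_{k-1}$. On $\{t_k<\infty\}$,
$$P(i_k=j\mid\mathcal G_{k-1})=w_j(t_k).$$
Hence the $\zeta_{i_k}$ are martingale differences, and $\sum_kE[\zeta_{i_k}^{\otimes2}\mid\mathcal G_{k-1}]=nJ_n$.

**(B) Backward description** (see, for example, Xu and O'Quigley (2000)). For every bounded measurable $g$,
$$E[Dg(X,Z)]=\int_0^\infty E[Y(t)r\,g(t,Z)]\alpha_0(t)\,dt.$$
Hence, given all the $(X_j,D_j)$, the covariates are independent and $Z_{i_k}$ has mean $\bar z(t_k)$. Moreover, $E\xi_i^{\otimes2}=I$.

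### 2.2 Estimation procedure

For $\gamma>0$, a Dantzig selector is any
$$\hat\beta_n\in\operatorname*{arg\,min}\{\|\beta\|_1:\ \|U_n(\beta)\|_\infty\le\gamma\}.$$
The constraint set is closed, so a minimizer exists whenever it is non-empty.

## 3 Matrix conditions

**Definition 3.1.** Let $C_{T_0}=\{h\ne0:\|h_{T_0^c}\|_1\le\|h_{T_0}\|_1\}$. For a nonnegative definite matrix $A$ and $q\in[1,\infty]$, the compatibility factor, the weak cone invertibility factor and the restricted eigenvalue are given by
$$\kappa^2(A)=\inf_{h\in C_{T_0}}\frac{S\,h^\top Ah}{\|h_{T_0}\|_1^2},\qquad F_q(A)=\inf_{h\in C_{T_0}}\frac{S^{1/q}\,h^\top Ah}{\|h_{T_0}\|_1\|h\|_q},\qquad RE^2(A)=\inf_{h\in C_{T_0}}\frac{h^\top Ah}{\|h\|_2^2}.$$

Here $F_q$ has the scale-invariant form of Huang *et al.* (2013), which is also the form used in the proofs of Fujimori and Nishiyama (2016).

Let $\varphi$ denote any one of $\kappa^2$, $F_q$ and $RE^2$, and write it as $\varphi(A)=\inf h^\top Ah/|h|_\varphi^2$. Hölder's inequality gives
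$$|h|_\varphi\ge \frac{\|h_{T_0}\|_1}{\sqrt S}\ge\frac{\|h\|_1}{2\sqrt S},\qquad h\in C_{T_0}. \tag{1}$$
In particular, $\varphi\le\kappa^2$. When $\varphi(I)>0$, we define
$$d=\frac{K^2S}{\varphi(I)} .$$
The next lemma shows that a matrix condition on $I$ already limits the range of the linear predictor.

**Lemma 3.2.** *We have $\beta_0^\top I\beta_0\le\pi^2/6$. If $\varphi(I)>0$, then $d\ge1$ and $R\le3\sqrt d$.*

**Proof.** We may realize $T$ so that $rA_0(T)=\mathcal E$ on $\{T<\infty\}$, where $\mathcal E$ is standard exponential. By (B), $\bar z(X)^\top\beta_0$ is the best mean-square predictor of $Z^\top\beta_0$ from $X$ on $\{D=1\}$. Comparing it with the predictor $E\log\mathcal E-\log A_0(X)$ gives
$$\beta_0^\top I\beta_0\le\operatorname{Var}(\log\mathcal E)=\pi^2/6.$$
Taking $h=\beta_0$ in the definition of $\kappa$ now gives $\varphi(I)\le\pi^2S/(6\|\beta_0\|_1^2)$. Thus $R\le2K\|\beta_0\|_1\le3\sqrt d$. Taking for $h$ a coordinate vector with index in $T_0$ gives $\varphi(I)\le SK^2$. ∎

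## 4 Main results

We need two lemmas. The first compares a sum of squares with its compensator, uniformly over the $l_1$-sphere. Its proof adapts the multiscale form of Maurey's empirical method due to Haviv and Regev (2015), who treat independent sampling.

We shall use a standard inequality. Let $g_1,\dots,g_n$ be adapted to a filtration, with $|g_k|\le b$, and write $E_{k-1}$ for the conditional expectations. For $0<\varepsilon\le1$, with probability at least $1-2e^{-y}$,
$$\Big|\sum_k(g_k-E_{k-1}g_k)\Big|\le\varepsilon\sum_kE_{k-1}|g_k|+\frac{by}{\varepsilon}. \tag{2}$$
Indeed, $e^x\le1+x+x^2$ for $|x|\le1$, so
$$E_{k-1}e^{\pm\varepsilon g_k/b}\le\exp\{(\pm\varepsilon E_{k-1}g_k+\varepsilon^2E_{k-1}|g_k|)/b\},$$
and Markov's inequality applies to the resulting supermartingales.

**Lemma 4.1.** *Let $x_1,\dots,x_n$ be adapted random vectors in $[-1,1]^p$, and put*
$$\Gamma=\sup_{\|h\|_1=1}\Big|\Big(\sum_k(h^\top x_k)^2\Big)^{1/2}-\Big(\sum_kE_{k-1}(h^\top x_k)^2\Big)^{1/2}\Big|.$$
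*Then $P(\Gamma^2>C(L_n+y))\le e^{-y}$ for all $y\ge0$. In particular, $E\Gamma^2\le CL_n$.*

**Proof.** Let $\mu=\sum_k\delta_{x_k}$, and let $\nu$ be the sum of the conditional laws of the $x_k$. Both measures have mass $n$. We write $\mu g=\int g\,d\mu$. Put
$$m=\lceil e+n/\ell\rceil,\qquad Q=\lceil\log_4m\rceil,\qquad n_j=4^j\lceil16\log m\rceil .$$

Fix $h$ with $\|h\|_1=1$, and let $u(x)=h^\top x$. Draw a random linear function equal to $x\mapsto\operatorname{sign}(h_i)x^i$ with probability $|h_i|$. Its mean is $u$. For $1\le j\le Q$, let $a_j,a_j',a_j''$ be averages of $n_j$ such draws, all draws being independent. Write $E'$ and $P'$ for expectation and probability over the draws.

Let $\sigma(x)$ be the first $j$ with $|a_j(x)|>2^{-j}$, or $\infty$ if there is none. Define
$$G_j=1_{\{\sigma=j\}}a_j'a_j'',\qquad g_j=G_j1_{\{|G_j|\le13\cdot4^{-j}\}}.$$
Then $\sum_j|G_j|\le1$, and independence gives $E'\sum_jG_j=u^2P'(\sigma<\infty)$.

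Fix $x\in[-1,1]^p$. By Hoeffding's inequality, outside an event of $P'$-probability at most $6Q/m^2\le6/m$, all three averages at every level $j$ are within $2^{-j-1}$ of $u$. When this holds:

- If $\sigma=\infty$, then $u^2\le9/(4m)$.
- If $\sigma=j$, then $2^{-j-1}<|u|\le3\cdot2^{-j}$. Hence $g_j=G_j$ and $|g_j|\le4u^2$.

Therefore, everywhere on the cube,
$$\Big|u^2-E'\sum_jg_j\Big|\le\frac9m,\qquad E'\sum_j|g_j|\le4u^2+\frac6m. \tag{3}$$

The function $g_j$ is determined by at most $4n_j$ draws. It thus belongs to a class of at most $(2p)^{4n_j}$ functions, and this class does not depend on $h$. Apply (2) to every function of the $j$-th class and every $\varepsilon\in\{1,2^{-1},\dots,2^{-Q}\}$, with $b=13\cdot4^{-j}$ and with $y$ replaced by
$$y_j=4n_j\ell+\log\{2Q(Q+1)\}+y.$$
With probability at least $1-e^{-y}$, these inequalities hold for all $j$ simultaneously.

Sum them over $j$ and average over the draws. Since $\sum_j4^{-j}y_j\le C(L_n+y)$ and $n/m\le L_n$, it follows from (3) that
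$$|\mu u^2-\nu u^2|\le4\varepsilon\,\nu u^2+A/\varepsilon$$
for every $h$ and every $\varepsilon$ in the grid. Here $A=C(L_n+y)\ge n/m$.

If $\nu u^2\le A$, the choice $\varepsilon=1$ gives $\mu u^2\le6A$. Otherwise $(A/\nu u^2)^{1/2}\in[2^{-Q},1]$, and the largest grid value not exceeding this number gives $|\mu u^2-\nu u^2|\le6(A\,\nu u^2)^{1/2}$. In both cases the square roots of $\mu u^2$ and $\nu u^2$ differ by at most $6\sqrt A$. ∎

The second lemma is specific to Cox's model. A single subject can dominate a risk set, so $\bar Z(t)$ need not be uniformly close to $\bar z(t)$. The total squared error is nevertheless controlled.

**Lemma 4.2.** *For $y\ge0$, with probability at least $1-e^{-y}$,*
$$\max_{j\le p}\sum_i(\xi_i^j-\zeta_i^j)^2\le CK^2(R+\log n+\ell+y).$$

**Proof.** By rescaling, assume that $K=1$. Put $\pi_k=w_{i_k}(t_k)$, $W=\sum_k\pi_k$ and $s_k=\sum_lY_l(t_k)r_l$. Subject $i_k$ leaves the risk set after $t_k$, so $s_{k+1}\le(1-\pi_k)s_k\le e^{-\pi_k}s_k$. If there is at least one failure, it follows that
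$$W\le1+\log(s_1/s_{\bar D})\le1+\log n+R. \tag{4}$$

Fix a coordinate $j$, and put
$$z_k=Z_{i_k}^j,\qquad a_k=\bar Z^j(t_k),\qquad b_k=\bar z^j(t_k).$$
Let $a_k'$ be the mean of $Z_l^j$, weighted by $r_l$, over the subjects with $X_l>t_k$. Put $a_k'=0$ if there are none. Then $a_k=\pi_kz_k+(1-\pi_k)a_k'$, so $|a_k-a_k'|\le2\pi_k$.

The quantity to be bounded is $B=\sum_k(a_k-b_k)^2$. It satisfies the identity
$$B=\underbrace{\sum_k(a_k-b_k)(a_k-z_k)}_{M}+\underbrace{\sum_k(a_k'-b_k)(z_k-b_k)}_{M'}+\sum_k(a_k-a_k')(z_k-b_k).$$
The last sum is at most $4W$. Also, $B':=\sum_k(a_k'-b_k)^2\le2B+8W$.

By (F), $M$ is a sum of martingale differences with predictable coefficients $a_k-b_k$. For $M'$, condition on all the $(X_l,D_l)$ and reveal the covariates in *decreasing* order of $X_l$. Then $a_k'$ is known before $z_k$ is revealed, and $z_k$ has conditional mean $b_k$ by (B). So $M'$ is a sum of martingale differences in this reversed filtration.

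Since $z_k\in[-1,1]$, Hoeffding's lemma gives, for $\lambda>0$,
$$Ee^{\lambda M-\lambda^2B/2}\le1,\qquad Ee^{\lambda M'-\lambda^2B'/2}\le1.$$
Take $\lambda=1/3$. With probability at least $1-2e^{-x}$,
$$B\le\frac B6+\frac{2B+8W}6+6x+4W,$$
and hence $B\le11W+12x$. Now take $x=\ell+y$, use (4), and apply a union bound over $j$. ∎

We can now approximate $J_n$ by $I$. Part (i) below controls the relative error in directions where $h^\top Ih$ is small, which is what the matrix conditions require.

**Theorem 4.3.** *For $y\ge0$, each of the following holds with probability at least $1-e^{-y}$.*

*(i) For all $h\in\mathbb R^p$,*
$$\big|(h^\top J_nh)^{1/2}-(h^\top Ih)^{1/2}\big|\le CK\|h\|_1\sqrt{\frac{R+L_n+y}{n}} .$$

*(ii)*
$$\|J_n-I\|_\infty\le CK^2\Big(\sqrt{\frac{\ell+y}n}+\frac Rn\Big).$$

**Proof.** (i) Consider the four quantities
$$(nh^\top Ih)^{1/2},\qquad\Big(\sum_i(h^\top\xi_i)^2\Big)^{1/2},\qquad\Big(\sum_i(h^\top\zeta_i)^2\Big)^{1/2},\qquad(nh^\top J_nh)^{1/2}.$$
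Lemma 4.1 for the independent vectors $\xi_i/(2K)$ compares the first two. By (F), Lemma 4.1 for the vectors $\zeta_{i_k}/(2K)$ compares the last two. By the triangle inequality, the middle two differ by at most
$$\|h\|_1\max_j\Big(\sum_i(\xi_i^j-\zeta_i^j)^2\Big)^{1/2},$$
which Lemma 4.2 bounds. Apply these three bounds with $y+\log3$ in place of $y$, and note that $\log n\le CL_n$.

(ii) The entries of $J_n$ and $I$ are bounded by $K^2$, so we may assume that $\ell+y\le n$. By (F),
$$\sum_kE[\xi_{i_k}^{\otimes2}\mid\mathcal G_{k-1}]=nJ_n+\sum_i(\xi_i-\zeta_i)^{\otimes2}.$$
By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-e^{-y}/2$, the matrix $\sum_i\xi_i^{\otimes2}$ is entrywise within $CK^2\sqrt{n(\ell+y)}$ of both the left-hand side and $nI$. Lemma 4.2 and the Cauchy–Schwarz inequality bound the entries of the last sum. ∎

For fixed $K$, part (ii) gives $\|J_n-I\|_\infty=o_p(1)$ whenever $\log p+\|\beta_0\|_1=o(n)$.

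The next theorem is our main result. Its bounds involve $\beta_0$, the baseline hazard and the censoring only through $S$ and $\varphi(I)$.

**Theorem 4.4.** *Let $\varphi$ be any one of $\kappa^2$, $F_q$ and $RE^2$. Suppose that $\varphi(I)>0$, and let $d=K^2S/\varphi(I)$.*

*(i) For $y\ge0$, with probability at least $1-e^{-y}$,*
$$\left|\sqrt{\frac{\varphi(J_n)}{\varphi(I)}}-1\right|\le C\sqrt{\frac{d^{3/2}+d(L_n+y)}{n}} .$$

*(ii) Put $\theta_n=\min\{1,n/d^{3/2}\}$. Along any sequence of models with $dL_n\log n=o(n\theta_n)$,*
$$\lim_{n\to\infty}P\big(\varphi(J_n)\ge c\,\theta_n\,\varphi(I)\big)=1 .$$

**Proof.** For (i), divide the inequality of Theorem 4.3(i) by $|h|_\varphi$, use (1), and take infima over $C_{T_0}$. Then insert $R\le3\sqrt d$ from Lemma 3.2.

For (ii), we realize the sample as a random subset of a larger sample to which (i) applies. By rescaling, assume that $K=1$.

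*Step 1: the larger sample.* Put $M=\lceil C_1/\theta_n\rceil$ and $N=Mn$, where $C_1$ is a large absolute constant. Then $N\ge C_1d^{3/2}$, and
$$MdL_n\log n=o(n). \tag{5}$$
For large $n$ this gives $M\le n/\ell$, and hence $N\le n^2$ and $L_N\le4L_n$.

Draw $N$ observations from the same law, and let $J_N$ be their Hessian. Part (i) with $y=\log n$ shows that, if $C_1$ is large enough,
$$P\big(\varphi(J_N)\ge\varphi(I)/4\big)\to1. \tag{6}$$

*Step 2: a sum over pairs.* For $\mathcal A\subset\{1,\dots,N\}$, let $w^{\mathcal A}$, $\zeta^{\mathcal A}$ and $J_{\mathcal A}$ be computed from the subsample $\mathcal A$. Put $q_{ij}(h)=\{h^\top(Z_i-Z_j)\}^2$. Expanding around the risk-set mean gives
$$H_{\mathcal A}(h):=\sum_{i,j\in\mathcal A}D_iw_j^{\mathcal A}(X_i)q_{ij}(h)=\sum_{i\in\mathcal A}(h^\top\zeta_i^{\mathcal A})^2+|\mathcal A|\,h^\top J_{\mathcal A}h. \tag{7}$$

In the full sample, put $\omega_{ij}=D_iw_j(X_i)$ for $i\ne j$, and $\omega_{ii}=0$. The row sums of $\omega$ are at most $1$. By (F), its $j$-th column sum is at most the compensator of $\sum_k1_{\{i_k=j\}}$, and this last sum is at most $1$. Apply (2) with $\varepsilon=1/2$ and $y=2\log N$. With probability at least $1-2/N$, all column sums are at most $b=2+8\log N$. We work on this event.

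A nonnegative matrix whose row and column sums are at most $1$ is a convex combination of partial permutation matrices (Mirsky (1959)). A partial permutation with zero diagonal consists of paths and cycles, so its ordered pairs split into three matchings. Here a matching is a set of ordered pairs of which no two share an index. Hence there are matchings $\mathcal M_s$ and probability weights $\lambda_s$, depending on the data, such that
$$\omega_{ij}=3b\sum_s\lambda_s1_{\{(i,j)\in\mathcal M_s\}} .$$

*Step 3: thinning.* Independently of the data, put each index in a set $\mathcal A_0$ independently with probability $\rho=1/(2M)$. The pairs of a fixed matching then fall in $\mathcal A_0^2$ independently, each with probability $\rho^2$.

Conditionally on the data, apply Lemma 4.1 to the vectors $1_{\{i,j\in\mathcal A_0\}}(Z_i-Z_j)/2$ with $(i,j)\in\mathcal M_s$. It gives, for all $h$,
$$\rho^2\sum_{\mathcal M_s}q_{ij}(h)\le2\sum_{\mathcal M_s\cap\mathcal A_0^2}q_{ij}(h)+8\Gamma_s^2\|h\|_1^2,\qquad E[\Gamma_s^2\mid\text{data}]\le CL_N .$$
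Multiply by $3b\lambda_s$ and sum over $s$. By (7), $Nh^\top J_Nh\le\sum_{i,j}\omega_{ij}q_{ij}(h)$. Markov's inequality for $\sum_s\lambda_s\Gamma_s^2$ then gives, uniformly in $h$,
$$\rho^2N\,h^\top J_Nh\le2\sum_{i,j\in\mathcal A_0}\omega_{ij}q_{ij}(h)+O_p(L_n\log n)\|h\|_1^2. \tag{8}$$

*Step 4: return to $n$ observations.* The size of $\mathcal A_0$ has mean $n/2$ and variance at most $n/2$. So $|\mathcal A_0|\le n$ with probability tending to one. Choose a set $\mathcal A$ of size $n$ as a function of $\mathcal A_0$ alone, containing $\mathcal A_0$ whenever possible. Then $J_{\mathcal A}$ has the law of $J_n$.

Deleting subjects can only increase the remaining risk-set weights. Thus, when $\mathcal A_0\subset\mathcal A$, the sum in (8) is at most $H_{\mathcal A}(h)$. By (7), (F) and Lemma 4.1, uniformly in $h$,
$$H_{\mathcal A}(h)\le3n\,h^\top J_{\mathcal A}h+O_p(L_n)\|h\|_1^2 .$$
Since $\rho^2N=n/(4M)$, it follows from (8) and (1) that, with probability tending to one,
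$$\frac{\varphi(J_N)}{4M}\le6\varphi(J_{\mathcal A})+\varphi(I)\,O_p\Big(\frac{dL_n\log n}{n}\Big).$$
By (5), the last term is $o_p(\varphi(I)/M)$. Together with (6), this gives $\varphi(J_{\mathcal A})\ge\varphi(I)/(100M)$ with probability tending to one. Finally, $M\le(C_1+1)/\theta_n$. ∎

For the Dantzig selector, we combine Theorem 4.3 with the curvature argument that Huang *et al.* (2013) use for the LASSO.

**Theorem 4.5.** *Let $y\ge0$, and suppose that*
$$K\sqrt{\frac{2(\ell+y)}n}\le\gamma\le\frac{c\,\kappa^2(I)}{KS}$$
*for a sufficiently small absolute constant $c$. With probability at least $1-2e^{-y}$, a Dantzig selector exists, and every Dantzig selector satisfies*
$$\|\hat\beta_n-\beta_0\|_1\le\frac{64S\gamma}{\kappa^2(I)},\qquad\|\hat\beta_n-\beta_0\|_2\le\frac{32\sqrt S\,\gamma}{RE^2(I)},\qquad\|\hat\beta_n-\beta_0\|_q\le\frac{32S^{1/q}\gamma}{F_q(I)}$$
*for all $q\in[1,\infty]$.*

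**Proof.** By (F) and the Azuma–Hoeffding inequality,
$$P(\|U_n(\beta_0)\|_\infty>\gamma)\le2p\,e^{-n\gamma^2/(2K^2)}\le e^{-y}.$$

Take $\varphi=\kappa^2$. The hypothesis gives $d\sqrt{(\ell+y)/n}\le c$. Since $d\ge1$ and $\log^2(e+x)\le C\sqrt x$ for $x\ge1$, we obtain $\{d^{3/2}+d(L_n+y)\}/n\le Cc$. On $C_{T_0}$ we also have $K\|h\|_1\le2(d\,h^\top Ih)^{1/2}$. So, for small $c$, Theorem 4.3(i) and Lemma 3.2 show that with probability at least $1-e^{-y}$,
$$h^\top J_nh\ge h^\top Ih/4\qquad\text{for all }h\in C_{T_0}.$$

Work on the intersection of the two events. Then $\beta_0$ is feasible and $\|\hat\beta_n\|_1\le\|\beta_0\|_1$. Hence $h=\hat\beta_n-\beta_0$ is zero or lies in $C_{T_0}$.

Put $a=2K\|h\|_1$. For $s\ge0$ we have $w_j(\beta_0+sh,t)\ge e^{-sa}w_j(t)$. A variance is a minimal mean squared deviation, so $h^\top J_n(\beta_0+sh)h\ge e^{-sa}h^\top J_nh$. Integrating over $s\in[0,1]$ gives
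$$\frac{h^\top J_nh}{1+a}\le h^\top\{U_n(\beta_0)-U_n(\hat\beta_n)\}\le2\gamma\|h\|_1 .$$
Therefore
$$\frac{\kappa^2(I)\|h\|_1^2}{4S}\le h^\top Ih\le8\gamma\|h\|_1(1+2K\|h\|_1).$$
If $c\le1/128$, this proves the $l_1$ bound and shows that $a\le1$. It then gives $h^\top Ih\le32\gamma\|h_{T_0}\|_1$, and the other two bounds follow from Definition 3.1. ∎

In Theorems 4.4 and 4.5 of Fujimori and Nishiyama (2016), $S$ is fixed and the constants contain $\exp(4K\|\beta_0\|_1)$. Here $S$ may grow, the constants are absolute, and no regularity of the risk sets is assumed. Our Theorem 4.5 still needs $n$ of order $d^2\log p$. That requirement comes from the curvature argument, and not from replacing $J_n$ by $I$.

## 5 Sharpness of the sample sizes

We construct a model in which all the information in one direction comes from a small group of subjects with widely spread risks. There is no censoring in this section.

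Let $S$ be even, $p\ge S$ and $k=\lceil\sqrt S\rceil$. Let $u$ and $v$ be the following orthonormal vectors, both supported on $\{1,\dots,S\}$. The vector $u$ equals $S^{-1/2}$ on that set. The vector $v$ equals $S^{-1/2}$ on its first half and $-S^{-1/2}$ on its second half. Let $\Pi$ be the orthogonal projection onto $\{u,v\}^\perp$.

Let $B$ be Bernoulli with mean $1/S$. Let $\eta$ be uniform on $\{-1,0\}$ given $B=0$, and uniform on $\{k+1,\dots,2k\}$ given $B=1$. Given $(B,\eta)$, let $T$ be exponential with rate $e^\eta$. Let $\sigma\in\{-1,1\}$ and $\varepsilon\in\{-1,1\}^p$ be uniform, independent of each other and of $(B,\eta,T)$. Put
$$b^2=E\operatorname{Var}(\eta\mid T),\qquad f=\sqrt S\,B\sigma,\qquad Z=b^{-1}\eta\,u+fv+\Pi\varepsilon,\qquad\beta_0=bu. \tag{9}$$
Since $Z^\top\beta_0=\eta$, this is a Cox model with $\alpha_0\equiv1$ and $T_0=\{1,\dots,S\}$.

**Lemma 5.1.** *In model (9), $I$ is the identity matrix, $\|Z\|_\infty\le C$ and $c\le\|\beta_0\|_2\le\pi/\sqrt6$.*

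**Proof.** By the symmetry of $\sigma$ and $\varepsilon$, and since $Ef^2=1$,
$$I=E\operatorname{Cov}(Z\mid T)=uu^\top+vv^\top+\Pi .$$
Lemma 3.2 then gives $b\le\pi/\sqrt6$. Conditioning also on $B$ gives
$$b^2\ge\tfrac12E[\operatorname{Var}(\eta\mid T,B)\mid B=0],$$
which is a positive absolute constant. Finally, $\Pi$ subtracts the mean on each half of $\{1,\dots,S\}$ and fixes the other coordinates. So $\|Z\|_\infty\le2k/(b\sqrt S)+1+2\le C$. ∎

Thus $\kappa(I)=RE(I)=1$, and the restricted isometry and orthogonality constants of $I$ are zero.

**Theorem 5.2.** *In model (9), let $\varphi$ be any one of $\kappa^2$, $F_q$ and $RE^2$.*

*(i) For all $n$, we have $E\varphi(J_n)\le Cn/S^{3/2}$.*

*(ii) Fix $0<\delta<1/4$. If $n\le S^{5/4-\delta}$, then $P(\varphi(J_n)\le e^{-S^\delta})\to1$ as $S\to\infty$.*

**Proof.** For each of the three factors $|v|_\varphi=1$, so $\varphi(J_n)\le v^\top J_nv$. Let $\mathbf Z=(Z_1,\dots,Z_n)$. For $i\ne j$,
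$$w_j(T_i)\le1_{\{T_j\ge T_i\}}\frac{r_j}{r_i+r_j},\qquad P(T_j\ge T_i\mid\mathbf Z)=\frac{r_i}{r_i+r_j}.$$
By (F), the two terms on the right of (7) have the same conditional mean given $\mathbf Z$. Hence
$$E[n\,v^\top J_nv\mid\mathbf Z]\le\sum_{i<j}\frac{r_ir_j(f_i-f_j)^2}{(r_i+r_j)^2}\le\sum_{i<j}e^{-|\eta_i-\eta_j|}(f_i-f_j)^2. \tag{10}$$

We bound the expectation of one summand in three cases.

- If $B_i=B_j=0$, the summand is zero.
- The case $B_i\ne B_j$ contributes at most $(2/S)\,e^{-k}S=2e^{-k}$.
- The case $B_i=B_j=1$ contributes at most $S^{-2}(3/k)\,4S\le12S^{-3/2}$.

This proves (i).

For (ii), put $\lambda=2S^\delta$, which is at most $k$ for large $S$. The probability that some pair has $B_i=B_j=1$ and $|\eta_i-\eta_j|\le\lambda$ is at most
$$n^2S^{-2}(2\lambda+1)/k\le5S^{-\delta}.$$
Outside this event, (10) gives $E[v^\top J_nv\mid\mathbf Z]\le2nSe^{-\lambda}$. Markov's inequality completes the proof. ∎

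Theorems 4.4 and 5.2 together prove the table in Section 1. We do not claim that the logarithmic factors are optimal.

**Remark 5.3.** The condition $\|\beta_0\|_1=o(n)$ for $\|J_n-I\|_\infty=o_p(1)$ cannot be weakened to $O(n)$, even when $p=2$. Let $\eta$ be uniform on $\{1,\dots,6n\}$, let $\sigma$ be an independent uniform sign, and take $Z=(\eta/(6n),\sigma)^\top$ and $\beta_0=(6n,0)^\top$. The second diagonal entry of $I$ is $1$. By the calculation in (10), that of $J_n$ has mean at most $1/2$.

Finally, we show that the lost information cannot be recovered by any other method. In model (9), the information bound for $v^\top\beta$ corresponds to the standard error $n^{-1/2}$. The error below is of larger order whenever $n=o(S^{3/2})$, even if $p=S\ll n$ and the law of $Z$ is known. The proof reduces a general procedure to one based on ranks by Ramsey's theorem, a device used for decision trees by Moran *et al.* (1985).

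**Theorem 5.4.** *Let $Z$ and $\beta_0$ be as in (9), and let $n\ge S^{5/4}$. Put $t=cS^{3/4}/n$ for a sufficiently small absolute constant $c$. For every real-valued estimator $\hat\theta$, there are a bounded, piecewise constant baseline hazard with $A_0(\infty)=\infty$ and a true parameter $\beta\in\{\beta_0,\beta_0+tv\}$ such that*
$$P\big(|\hat\theta-v^\top\beta|\ge t/2\big)\ge1/3 .$$
*Under either parameter, all eigenvalues of the information matrix are at least $e^{-2}$.*

**Proof.** For $0\le s\le t$, the linear predictor under $\beta_0+sv$ is $\eta+sf$, and $|sf|\le1$. After the time change $x=A_0(\cdot)$, the information in a direction $h$ under a true parameter with relative risk $r'$ is
$$\int_0^\infty\min_{a\in\mathbb R}E\big[r'e^{-r'x}(h^\top Z-a)^2\big]\,dx .$$
If $e^{-1}r\le r'\le er$, then $r'e^{-r'x}\ge e^{-1}r\exp(-erx)$. A change of variable proves the assertion about eigenvalues.

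Given $\mathbf Z$, the probability of the ranks of $T_1,\dots,T_n$ is the partial likelihood, whatever the baseline (Kalbfleisch and Prentice (1973)). The Fisher information about $s$ in $(\mathbf Z,\text{ranks})$ is therefore
$$E_{\beta_0+sv}\big[n\,v^\top J_n(\beta_0+sv)v\big].$$
Replacing $\eta$ by $\eta+sf$ increases the right-hand side of (10) by a factor of at most $e^2$. So this information is at most $Cn^2S^{-3/2}$. Integrate the score over $[0,t]$ and use the Cauchy–Schwarz inequality. For small $c$, the total variation distance between the laws of $(\mathbf Z,\text{ranks})$ under the two parameters is at most
$$\tfrac12\,t\,(Cn^2S^{-3/2})^{1/2}\le\tfrac14 . \tag{11}$$

Let $\psi=1_{\{\hat\theta>t/2\}}$, a function of $\mathbf Z$ and the survival times, and put $\epsilon=1/72$. Given $\mathbf Z$, let the $T_i^*$ be independent exponential variables with rates $e^{Z_i^\top\beta}$. For a positive integer $m$, write $mT_i^*=G_i+V_i$, where $G_i$ is the integer part.

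Given $\mathbf Z$, the vectors $(G_i)$ and $(V_i)$ are independent. The variable $Z$ takes finitely many values, so we may fix $m$ so large that, under both parameters:

- the conditional law of $(V_i)$ is within $\epsilon$ of the uniform law on $[0,1)^n$ in total variation;
- the $G_i$ are distinct with probability at least $1-\epsilon$.

Colour each set $g_1<\dots<g_n$ of nonnegative integers by the array
$$\left\lfloor\epsilon^{-1}\int_{[0,1)^n}\psi\big(\mathbf z,(g_{\pi(i)}+x_i)_{i\le n}\big)\,dx\right\rfloor,$$
indexed by the possible values $\mathbf z$ of $\mathbf Z$ and the permutations $\pi$ of $\{1,\dots,n\}$. There are finitely many colours. By the theorem of Ramsey (1930), there is an infinite set of integers $a_0<a_1<\cdots$ all of whose $n$-element subsets have the same colour. Let $\psi^*(\mathbf z,\pi)\in[0,1]$ be $\epsilon$ times this common array.

Let $\alpha_0$ equal $1/m$ on $\bigcup_j[a_j,a_j+1)$ and $0$ elsewhere. Under this baseline the survival times can be realized as $T_i=a_{G_i}+V_i$. Replacing $(V_i)$ by a uniform vector, discarding ties among the $G_i$, and rounding each cost at most $\epsilon$. Hence, under both parameters,
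$$|E\psi-E\psi^*(\mathbf Z,\text{ranks})|\le3\epsilon .$$
By (11), $E_{\beta_0+tv}\psi-E_{\beta_0}\psi\le1/4+6\epsilon=1/3$. Thus
$$P_{\beta_0}(\hat\theta>t/2)+P_{\beta_0+tv}(\hat\theta\le t/2)\ge2/3 .$$
The two values of $v^\top\beta$ are $0$ and $t$, so the theorem follows. ∎

The unfavourable baseline in this proof depends on $n$ and on the estimator. The theorem therefore concerns an unrestricted baseline, and makes no claim under smoothness assumptions on $\alpha_0$.
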